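# The worst-case $L^\infty$ rate of Neumann series approximation in missing data problems with three or more variables

Claude

*Autonomous unpublished manuscript*

## Abstract

With nonmonotone missing data, the inverse of the nonparametric information operator $m$ is commonly approximated by a Neumann series. Suppose that $p$ variables are missing at random, that the conditional probability of a complete case is at least $\sigma$, and that the full data density is bounded above and below on a product set. Chen (2010) proved that the $N$th term of the series has $L^\infty$ operator norm $O\{N^p(1-\sigma)^N\}$. We improve this to $O\{N^{p/2}(1-\sigma)^N\}$ under weaker conditions. For every $p\ge3$ the new rate is exact in the worst case over missing data mechanisms, even for independent uniform variables, and the worst-case norm of $m^{-1}$ has order $\sigma^{-1-p/2}$. We also bound arbitrary polynomials in $m$, which justifies Chebyshev acceleration in $L^\infty$, and extend the upper bound to efficient scores under a condition on the nuisance projection.

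**Keywords:** Chebyshev acceleration; Information operator; Nonmonotone missing data; Rate of convergence; Resolvent

## 1 Introduction

Consider full data $Y=(Y_1,\dots,Y_p)$ with distribution $P_Y$, of which only the subvector $Y_R$ indexed by a random set $R\subseteq[p]=\{1,\dots,p\}$ is observed. Write $\pi_r=P(R=r\mid Y)$ and $E_S=E(\cdot\mid Y_S)$. The nonparametric information operator is

$$m(s)=E[E\{s(Y)\mid R,Y_R\}\mid Y].$$

We let it act on complex $L^2(P_Y)$. It fixes constants and preserves the mean-zero functions. The symbol $\|\cdot\|_\infty$ denotes both the $L^\infty(P_Y)$ norm and the induced operator norm.

Robins, Rotnitzky, and Zhao (1994) expressed optimal estimating functions through $m^{-1}$ when the data are missing at random,

$$\pi_r\text{ is a function of }Y_r\text{ for every }r,\tag{1}$$

and, for a constant $0<\sigma<1$,

$$\pi_{[p]}\ge\sigma .\tag{2}$$

The series $m^{-1}=\sum_{k\ge0}(I-m)^k$ then converges in $L^2$, and its $N$th term has norm at most $(1-\sigma)^N$; see also Tsiatis (2006). Chen (2009) based estimation and inference on such series. Berrett (2024) and Xu et al. (2025) developed other approximations to the efficient estimator, mainly for data missing completely at random.

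Uniform convergence was established by Chen (2010). He assumed in addition that $Y$ has a density $f$ with respect to a product measure, with

$$0<f_0\le f\le f_1<\infty\ \text{ on a product set, and } f=0\text{ elsewhere},\tag{3}$$

and proved that

$$\|(I-m)^N\|_\infty\le CN^{p}(1-\sigma)^N.\tag{4}$$

Summing (4) bounds $\|m^{-1}\|_\infty$ by a multiple of $\sigma^{-1-p}$. We know of no later improvement of (4), and of no lower bound showing that a polynomial factor is needed.

This article determines that factor for $p\ge3$. Section 2 replaces $N^p$ by $N^{h/2}$, where $h\le p$ depends on the patterns that occur. It requires (2) and a condition weaker than (1) and (3). Section 3 shows that, for $p\ge3$, the worst-case error of the first $N$ terms under (1)–(3) has exact order

$$\sigma^{-1}(N+\sigma^{-1})^{p/2}(1-\sigma)^N,$$

jointly in $N$ and $\sigma$. Section 4 gives upper bounds for efficient scores. For $p=2$ we improve (4) but do not determine the exact order.

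## 2 $L^\infty$ rate of Neumann series approximation to $m^{-1}$

Let $\mathcal R$ be the set of patterns of positive probability, and assume that it contains an incomplete pattern. Let $\mathcal L$ consist of all intersections of members of $\mathcal R$. Its smallest member $S_0$ indexes the variables that are always observed. The *height* of $S\in\mathcal L$ is the largest $j$ for which $\mathcal L$ contains a chain $S_0\subsetneq\dots\subsetneq S_j=S$. Let $h$ be the height of $[p]$. It is at most the number of variables subject to missingness, and at most the number of incomplete patterns.

In place of (1) and (3), we assume that for some $K\ge1$,

$$E_S(\pi_r g)\le K\,E_{S\cap r}(\pi_r g)\quad\text{for all }S\in\mathcal L,\ r\in\mathcal R,\ g=g(Y_r)\ge0.\tag{5}$$

To compare the conditions, note that under (3) a conditional expectation of a nonnegative function is within a factor $f_1/f_0$ of its counterpart under the product measure. Hence

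$$E_Sg\le(f_1/f_0)^2E_{S\cap T}\,g\quad\text{for all }S,T\subseteq[p],\ g=g(Y_T)\ge0.\tag{6}$$

If (3) holds and $\pi_r\le\Gamma E_r\pi_r$ for all $r$, then (6) applied to $gE_r\pi_r$ gives (5) with $K=\Gamma(f_1/f_0)^2$. Condition (1) is the case $\Gamma=1$. Thus (5) also admits some nonignorable mechanisms, and it places no restriction on the marginal distribution of $Y_{S_0}$.

In this section $C$ denotes constants depending only on $K$ and $p$. Relations between random variables hold almost surely.

Put $\Pi_ru=E_r(\pi_ru)/E_r\pi_r$, with $0/0=0$, so that $mu=\sum_r\pi_r\Pi_ru$. Define

$$w_{[p]}=\frac{\pi_{[p]}-\sigma}{1-\sigma},\qquad w_r=\frac{\pi_r}{1-\sigma}\quad(r\ne[p]),\qquad Au=\sum_{r\in\mathcal R}w_r\Pi_ru .$$

The weights are nonnegative and sum to one, and

$$m=\sigma I+(1-\sigma)A,\qquad I-m=(1-\sigma)(I-A).$$

For $S\subseteq r$, conditioning on $Y_r$ and the Cauchy–Schwarz inequality give

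$$E_S(\bar v\,w_r\Pi_ru)=E_S(w_r\overline{\Pi_rv}\,\Pi_ru),\qquad E_S(w_r|\Pi_ru|^2)\le E_S(w_r|u|^2).\tag{7}$$

Taking $S=\emptyset$ shows that $A$ is self-adjoint with $0\le A\le I$.

For $u\in L^2$ and $S\in\mathcal L$, define the random variables

$$|u|_S=(E_S|u|^2)^{1/2},\qquad q_S=\Big\{\sum_{r\supseteq S}E_S(w_r|\Pi_ru|^2)\Big\}^{1/2}.$$

By (7), $q_S^2=x_S|u|_S^2$ for some $x_S\in[0,1]$. In particular $|u|_{[p]}=|u|$, and we take $x_{[p]}=w_{[p]}$. For any family $(a_S)$, write $a_S^-=\max\{a_T:T\in\mathcal L,\ T\subsetneq S\}$, an empty maximum being zero.

We follow Chen (2010) in splitting the patterns according to whether they contain $S$, and in using induction over conditional $L^2$ norms. The improvement comes from applying the induction to the resolvent and to $q_S$, which is smaller than $|u|_S$.

### Lemma 1

*Assume (2) and (5), and put $K_1=(2^pK)^{1/2}$. For $u\in L^2$ and $S\in\mathcal L$,*

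$$|E_S(\bar uAu)-q_S^2|\le K_1(1-x_S)^{1/2}|u|_S\,q_S^-,\qquad |Au|_S\le q_S+K_1q_S^-.\tag{8}$$

*Consequently, if $(z-A)u=s$ with $z\in\mathbb C$ and $\|s\|_\infty\le1$, then*

$$|z-x_S|\,|u|_S\le1+K_1(1-x_S)^{1/2}q_S^-.\tag{9}$$

**Proof.** If $r\not\supseteq S$, then $w_r$ is proportional to $\pi_r$, and $S\cap r$ is a proper subset of $S$ belonging to $\mathcal L$. So (5) gives

$$\sum_{r\not\supseteq S}E_S(w_r|\Pi_ru|^2)\le K\sum_{r\not\supseteq S}q_{S\cap r}^2\le(K_1q_S^-)^2.$$

By (7),

$$\sum_{r\not\supseteq S}E_S(w_r|u|^2)\le|u|_S^2-q_S^2,\qquad E_S(\bar uAu)-q_S^2=\sum_{r\not\supseteq S}E_S(w_r\bar u\,\Pi_ru).$$

The Cauchy–Schwarz inequality now yields the first part of (8). The second follows from $|Au|^2\le\sum_rw_r|\Pi_ru|^2$. Finally, $z|u|_S^2-E_S(\bar uAu)=E_S(\bar us)$ has modulus at most $|u|_S$, which gives (9). ∎

Let $\mathcal Z=\{z:|z-1|\ge1,\ 0<|z|\le3\}$. For $z\in\mathcal Z$ and $x\in[0,1]$, we have $|z-x|\ge|z-1|-(1-x)\ge x$, and so $|z|\le2|z-x|$. Thus

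$$|z-x|\ge\max(x,|z|/2).\tag{10}$$

### Lemma 2

*Assume (2) and (5). If $z\in\mathcal Z$, $\|s\|_\infty\le1$ and $u=(z-A)^{-1}s$, then*

$$|u|\le C|z|^{-(h+1)/2}(1+q_{S_0})\le C|z|^{-1-h/2}.$$

**Proof.** By (10), $x^{1/2}/|z-x|\le(2/|z|)^{1/2}$. Hence (9) implies

$$q_S\le(2/|z|)^{1/2}(1+K_1q_S^-).$$

In particular $q_{S_0}\le(2/|z|)^{1/2}$. Induction gives $1+q_S\le C|z|^{-j/2}(1+q_{S_0})$ for all $S$ of height at most $j$. For $S=[p]$, (9) and (10) give $|u|\le2|z|^{-1}(1+K_1q^-_{[p]})$, and the sets entering $q^-_{[p]}$ have height at most $h-1$. ∎

### Theorem 1

*Under (2) and (5), $m$ is invertible on $L^\infty(P_Y)$, and for every $N\ge0$,*

$$\|(I-m)^N\|_\infty\le C(N+1)^{h/2}(1-\sigma)^N,\tag{11}$$

$$\Big\|m^{-1}-\sum_{k=0}^{N-1}(I-m)^k\Big\|_\infty\le C\sigma^{-1}(N+\sigma^{-1})^{h/2}(1-\sigma)^N.\tag{12}$$

*In particular $\|m^{-1}\|_\infty\le C\sigma^{-1-h/2}$. For a fixed distribution of $(R,Y)$ and a fixed bounded $s$,*

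$$\|(I-m)^Ns\|_\infty=o\{N^{p/2}(1-\sigma)^N\}.\tag{13}$$

**Proof.** Let $N\ge1$ and $\|s\|_\infty\le1$. Cauchy's formula in $L^2$ reads

$$(I-A)^Ns=\frac1{2\pi i}\oint(1-z)^N(z-A)^{-1}s\,dz,\qquad z=1-(1+N^{-1})e^{i\theta},\quad|\theta|\le\pi.$$

The circle lies in $\mathcal Z$. On it $|1-z|^N\le e$ and $|z|^2\ge N^{-2}+4\theta^2/\pi^2$. By Lemma 2,

$$\|(I-A)^Ns\|_\infty\le C\int_{-\pi}^{\pi}(N^{-1}+|\theta|)^{-1-h/2}\,d\theta\le CN^{h/2}.\tag{14}$$

This proves (11). The Neumann series therefore converges in $L^\infty$ operator norm, and (12) follows from the elementary bound

$$\sum_{k\ge N}(k+1)^a(1-\sigma)^k\le C_a\sigma^{-1}(N+\sigma^{-1})^a(1-\sigma)^N,\qquad a\ge0.\tag{15}$$

If $h<p$, (13) follows from (11). If $h=p$, then $S_0=\emptyset$ and $q_\emptyset^2=\int x|z-x|^{-2}d\nu(x)$, where $\nu$ is the spectral measure of $A$ at $s$. By (10), $|z|x|z-x|^{-2}\le\min(2,|z|/x)$ for $x>0$. Dominated convergence gives $|z|q_\emptyset^2\to0$ as $z\to0$ in $\mathcal Z$. Lemma 2 then gives $\|(z-A)^{-1}s\|_\infty=o(|z|^{-1-p/2})$, so the bound in (14) becomes $o(N^{p/2})$. ∎

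Lemma 1 also controls every other polynomial in $m$. As a result, the classical Chebyshev acceleration of linear iterations (Golub and Varga, 1961) is available in $L^\infty$. Let $\mathsf T_k$ be the Chebyshev polynomial defined by $\mathsf T_k(\cos\phi)=\cos k\phi$.

### Theorem 2

*Under (2) and (5), every polynomial $\psi$ of degree at most $n$, where $n\ge1$, satisfies*

$$\|\psi(m)\|_\infty\le Cn^h\max_{[\sigma,1]}|\psi|.\tag{16}$$

*With $\varrho=(1-\sqrt\sigma)/(1+\sqrt\sigma)$, for every $N\ge0$,*

$$\Big\|m^{-1}-\sigma^{-1/2}\Big\{I+2\sum_{k=1}^{N}\varrho^k\,\mathsf T_k(I-2A)\Big\}\Big\|_\infty\le C\sigma^{-1}(N+\sigma^{-1/2})^h\varrho^N.$$

**Proof.** Write $\psi(m)=\varphi(A)$, and suppose $|\varphi|\le1$ on $[0,1]$. Put $\zeta=\theta+i/n$ and $z=\sin^2(\zeta/2)$. As $\theta$ runs over $[-\pi,\pi]$, $z$ traces an ellipse around $[0,1]$. On it $|dz|=|z(1-z)|^{1/2}d\theta$, and Bernstein's inequality gives $|\varphi(z)|\le e^{n\operatorname{Im}\zeta}=e$.

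For $x=\sin^2(\phi/2)$ with $0\le\phi\le\pi$, let $a_\pm$ and $b_\pm$ be the sine and cosine of $(\zeta\pm\phi)/2$. Then $z-x=a_+a_-$, $|b_\pm|\le2$, and

$$2\sin\tfrac\zeta2\cos\tfrac\phi2=a_++a_-,\qquad 2\cos\tfrac\zeta2\sin\tfrac\phi2=a_+-a_-,$$

$$\sin\zeta=a_+b_-+a_-b_+,\qquad\sin\phi=a_+b_--a_-b_+.$$

It follows that

$$\frac{\max\{|z|(1-x),\ |1-z|x,\ |z(1-z)|,\ x(1-x)\}^{1/2}}{|z-x|}\le D_x(\theta):=\frac1{|a_+|}+\frac1{|a_-|}.\tag{17}$$

Since $|a_\pm|^2=\sin^2\{(\theta\pm\phi)/2\}+\sinh^2\{1/(2n)\}$, we have $D_x\le4n$ and $\int D_x^2\,d\theta\le Cn$, uniformly in $x$.

Let $\|s\|_\infty\le1$, $u=(z-A)^{-1}s$ and $Q_S=|1-z|^{1/2}q_S$, taking versions jointly measurable in $(\theta,Y)$. By (9) and (17), $Q_S\le4n(1+K_1Q_S^-)$. Hence $1+Q_S\le Cn^j(1+Q_{S_0})$ when $S$ has height at most $j$. Applying (9) and (17) once more at $S=[p]$, with $w=w_{[p]}$, we obtain

$$|z(1-z)|^{1/2}|u|\le D_w(1+K_1Q^-_{[p]})\le Cn^{h-1}D_w(1+Q_{S_0}).\tag{18}$$

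Let $F$ be an event determined by $Y_{S_0}$. Multiplication by $1_F$ commutes with $A$. So, if $\nu$ is the spectral measure of $A$ at $1_Fs$,

$$E\Big(1_F\int Q_{S_0}^2d\theta\Big)=\iint\frac{|1-z|x}{|z-x|^2}\,d\theta\,d\nu(x)\le Cn\,P(F).$$

Thus $\int Q_{S_0}^2d\theta\le Cn$ almost surely. Since $w$ does not depend on $\theta$, Cauchy's formula, (18) and the Cauchy–Schwarz inequality give $|\varphi(A)s|\le Cn^{h-1}n^{1/2}n^{1/2}$. This is (16).

For the second assertion, use the Poisson kernel identity

$$\{\sigma+(1-\sigma)x\}^{-1}=\sigma^{-1/2}\Big\{1+2\sum_{k\ge1}\varrho^k\mathsf T_k(1-2x)\Big\},\qquad0\le x\le1.$$

Bound each term of the tail by (16), and sum by (15) with $1-\varrho\ge\sqrt\sigma$ in place of $\sigma$. ∎

Up to logarithmic factors, a given uniform accuracy is therefore reached with $O(\sigma^{-1/2})$ applications of $m$, compared with $O(\sigma^{-1})$ from (12).

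## 3 Sharpness of the rate

In this section $Y$ is uniform on $[0,1]^p$. The positive constants $c$, $c_j$, $C$, and those implicit in $\asymp$, depend only on $p$.

### 3.1 Data missing at random

We construct a mechanism for which $A$ has a null vector carrying a fixed share of its $L^2$ norm on each of two boxes, one with sides of order $1$ and one with sides of order $1/N$. The other relevant eigenvalues will be at least a large multiple of $1/N$. Then $(I-A)^N$ transfers $L^2$ mass from the large box to the small one, which multiplies the supremum by a factor of order $N^{p/2}$.

The null vector comes from a $p$-way table with vanishing margins. We build the table from a chain of simplicial blocks, each of which halves a cycle. Such chains were used by Newman (2019) to produce large torsion in homology, and by Black, Maxwell, and Nayyeri (2023) to produce small spectral gaps.

Call an element of a product $\mathcal X_1\times\dots\times\mathcal X_p$ a *cell*. A *line* in direction $i$ is a set of cells obtained by fixing all coordinates except the $i$th.

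### Lemma 3

*Let $p\ge3$. There is an integer $B$ such that, for every $L\ge1$, the following exist:*

- *finite sets $\mathcal X_1,\dots,\mathcal X_p$, each divided into levels $0,\dots,L$ with at most $B$ elements per level;*
- *disjoint nonempty sets $H_0,\dots,H_L$ of at most $B$ cells each, with union $H$;*
- *a real function $\xi$ on the cells, with $|\xi|=2^{-k}$ on $H_k$ and $\xi=0$ off $H$.*

*They have these properties.*

*(a) Each coordinate of a cell in $H_k$ has level $k-1$ or $k$.*

*(b) If all $p$ lines through a cell meet $H$, the cell belongs to $H$.*

*(c) The sum of $\xi$ over every line is zero.*

*(d) Any two cells of $H_k$ are joined by a path in $H_k$ whose consecutive cells are the only two cells of $H$ on some line.*

*(e) For each $k<L$, some line contains exactly three cells of $H$, one in $H_k$ and two in $H_{k+1}$.*

**Proof.** Let $\Sigma$ be an oriented triangulated $(p-1)$-sphere obtained by repeated barycentric subdivision of the boundary of a simplex. Faces with $p$ vertices are called facets, and faces with $p-1$ vertices are called ridges. Take $\Sigma$ fine enough to have three facets $\alpha,\beta,\gamma$ whose vertex sets are at mutual graph distance at least three.

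Take copies $\Sigma_0,\dots,\Sigma_L$. For each $k<L$, identify both $\alpha_{k+1}$ and $\beta_{k+1}$ with $\gamma_k$ through orientation-reversing bijections of their vertices. A set of vertices of diameter at most two meets at most one glued facet, so the identification is injective on it. Hence no face collapses, and a face containing an unglued vertex is merged with no other face. A face having only glued vertices lies in one glued facet.

Let $[\Sigma_k]$ be the sum of the oriented facets of $\Sigma_k$. The image of $\sum_k2^{-k}[\Sigma_k]$ has zero boundary. Its coefficient on the glued facet $\gamma_k$ is $2^{-k}-2\cdot2^{-k-1}=0$. Delete the glued facets, keeping their proper faces, and let $\mathcal W_k$ be the set of remaining facets of $\Sigma_k$. For $k<L$, a ridge of $\gamma_k$ now lies in one facet of $\mathcal W_k$ and two of $\mathcal W_{k+1}$. Every other ridge lies in exactly two facets, which belong to the same $\mathcal W_k$.

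Each $\mathcal W_k$ is connected through ridges of the latter kind. Indeed, join two of its facets by a simple path of adjacent facets in $\Sigma_k$. Suppose the path enters a deleted facet $F$ through $F\setminus\{v\}$ and leaves through $F\setminus\{v'\}$. The facets containing $F\setminus\{v,v'\}$ form a cycle, so the path can go the other way around this cycle. As $p\ge3$, all facets on the detour meet $F$, so none is another deleted facet.

Let $\mathcal X_i$ be the set of faces with $i$ vertices in the resulting complex. The level of a face is the least $k$ for which it comes from $\Sigma_k$. Let $H_k$ consist of the chains $F_1\subset\dots\subset F_p$ with $F_p\in\mathcal W_k$. Such a chain is an ordering of the vertices of $F_p$. Set $\xi=2^{-k}$ if this ordering agrees with the orientation of $\Sigma_k$, and $\xi=-2^{-k}$ otherwise.

The size bounds and (a) are immediate. For (b), the inclusion $F_j\subset F_{j+1}$ can be read from a line in any direction other than $j$ and $j+1$, and such a direction exists because $p\ge3$.

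A line in direction $i<p$ that meets $H$ contains exactly two chains. They differ by transposing the $i$th and $(i+1)$th vertices, so their values of $\xi$ cancel. A line in direction $p$ that meets $H$ contains one chain for each facet containing $F_{p-1}$. Up to sign, its sum is the coefficient of $F_{p-1}$ in the boundary above, which is zero. This proves (c) and (e). Property (d) holds because adjacent transpositions generate all orderings and $\mathcal W_k$ is connected. ∎

Suppose that $G_1,\dots,G_p\subseteq[0,1]^p$ are measurable and that membership in $G_i$ does not depend on $y_i$. Consider the mechanism

$$\pi_{[p]\setminus\{i\}}=\frac{1-\sigma}{p}1_{G_i}\quad(i=1,\dots,p),\qquad\pi_{[p]}=1-\sum_i\pi_{[p]\setminus\{i\}}.\tag{19}$$

It satisfies (1) and (2). If $M_i$ denotes integration over $y_i$, then

$$A=w_{[p]}I+\frac1p\sum_i1_{G_i}M_i,\qquad w_{[p]}=1-\frac1p\sum_i1_{G_i},$$

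which does not involve $\sigma$.

### Lemma 4

*Let $p\ge3$ and $\tau\ge1$, and let $J\subseteq[0,1]$ be an interval of length $\delta>0$. There is a mechanism (19), in which every point of $\bigcup_iG_i$ has at least $p-1$ coordinates in $J$, such that*

$$\|\varphi(A)\|_\infty\ge c(\delta\tau)^{p/2}$$

*for every continuous $\varphi$ on $[0,1]$ with $\varphi(0)=1$ and $|\varphi(x)|\le1/(\tau x)$ for $x>0$. The bound also holds for the restriction of $\varphi(A)$ to mean-zero functions.*

**Proof.** *The mechanism.* Take the table of Lemma 3, with $L$ to be chosen later. Put

$$j_k=\min(k,L-k),\qquad\epsilon_0=\frac{(1-2^{-1/p})\delta}{B},\qquad\epsilon_k=\epsilon_02^{-2k/p+j_k/p^2}.$$

Then $1\le\epsilon_{k-1}/\epsilon_k\le2$ and $B\sum_k\epsilon_k\le\delta$. For each $i$ we can thus assign disjoint subintervals of $J$ to the elements of $\mathcal X_i$, of length $\epsilon_k$ at level $k$. Cells become boxes. By (a), a cell $\omega\in H_k$ has volume $|\omega|\asymp\epsilon_k^p$. We also write $H$ for the union of its boxes.

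Let $G_i$ be the union of the unit segments parallel to the $i$th axis that meet $H$. By (b), $\bigcap_iG_i=H$. Hence $w_{[p]}=0$ on $H$ and $w_{[p]}\ge1/p$ elsewhere.

Set $\mu_k=4^{-k}\epsilon_k^{-p}=\mu_02^{-j_k/p}$. Since $j_k\le L-k$, we have $\epsilon_k\mu_k\ge\epsilon_L\mu_02^{(L-k)/p}$. Therefore

$$\mu_L=\mu_0,\qquad\sum_k\mu_k\le C\mu_0,\qquad\sum_k\frac1{\epsilon_k\mu_k}\le\frac C{\epsilon_L\mu_0}.\tag{20}$$

Partition each axis into the assigned intervals and the remaining set. The space $\mathcal V$ of real step functions on the product partition is invariant under $A$. Define $v\in\mathcal V$ by $v=\xi(\omega)/|\omega|$ on each box $\omega$ of $H$, and $v=0$ elsewhere. By (c), $M_iv=0$ for all $i$. So $Av=0$ and $Ev=0$, and $\|v\|_2^2\asymp\mu_0$ by (20).

*The spectral gap.* Let $u\in\mathcal V$, and write $u1_H=av$ with $a$ constant on each box of $H$. We have

$$p\langle u,Au\rangle\ge\|u-av\|_2^2+\sum_i\|1_{G_i}M_iu\|_2^2 .$$

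Since $M_i(av)=1_{G_i}M_iu-1_{G_i}M_i(u-av)$, it follows that

$$\|u-av\|_2^2+\sum_i\|M_i(av)\|_2^2\le C\langle u,Au\rangle.\tag{21}$$

For a line $\ell$, let $b_\ell$ be the product of the lengths of its $p-1$ fixed intervals, and put $t_\ell=\sum_{\omega\in\ell\cap H}a(\omega)\xi(\omega)$. Then $\sum_i\|M_i(av)\|_2^2=\sum_\ell t_\ell^2/b_\ell$.

Let $d_k$ be the maximum of $2^k|t_\ell|$ over the lines meeting $H_k$. By (a), these lines have $b_\ell\asymp\epsilon_k^{p-1}$, and no line meets more than two of the sets $H_k$. So (21) gives

$$\sum_k\epsilon_k\mu_kd_k^2\le C\langle u,Au\rangle.$$

By (c) and (d), the values of $a$ on $H_k$ differ by at most $Bd_k$. On the line in (e), the values of $\xi$ are $\pm2^{-k}(1,-\frac12,-\frac12)$. Hence some value of $a$ on $H_k$ is within $d_k$ of an average of two values on $H_{k+1}$. By the Cauchy–Schwarz inequality and (20),

$$(\max a-\min a)^2\le C\Big(\sum_kd_k\Big)^2\le\frac{C\langle u,Au\rangle}{\epsilon_L\mu_0}.$$

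Let $a_0$ be any value of $a$. The last display, (21) and $\|v\|_2^2\asymp\mu_0$ give $\|u-a_0v\|_2^2\le C\epsilon_L^{-1}\langle u,Au\rangle$. Consequently, all eigenvalues of $A$ on the orthogonal complement of $v$ in $\mathcal V$ are at least $c_1\epsilon_L$.

*The lower bound.* Choose $\omega\in H_0$ and $\omega'\in H_L$, and put

$$g=|\omega|^{-1/2}(1_\omega-|\omega|),\qquad g'=|\omega'|^{-1/2}1_{\omega'}.$$

Both have $L^2$ norm at most one, and $Eg=0$. Because $\mu_L=\mu_0$, both $|\langle g,v\rangle|$ and $|\langle g',v\rangle|$ have order $\|v\|_2$. Separating the component along $v$ gives

$$|\langle g',\varphi(A)g\rangle|\ge c_2-(c_1\tau\epsilon_L)^{-1}.$$

Recall that $\epsilon_L=\epsilon_02^{-2L/p}$. Choose the largest $L\ge1$ with $\tau\epsilon_L\ge2/(c_1c_2)$. Then $\epsilon_L\asymp1/\tau$, and

$$\frac{\|\varphi(A)g\|_\infty}{\|g\|_\infty}\ge\frac{c_2/2}{\|g'\|_1\|g\|_\infty}\ge\frac{c_2}2\Big(\frac{|\omega|}{|\omega'|}\Big)^{1/2}\asymp\Big(\frac{\epsilon_0}{\epsilon_L}\Big)^{p/2}\asymp(\delta\tau)^{p/2}.$$

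If no such $L$ exists, then $\delta\tau\le C$. In that case take $L=1$ and use $\varphi(A)v=v$. ∎

### Theorem 3

*Let $p\ge3$ and let $Y$ be uniform on $[0,1]^p$. Let $\mathcal M_\sigma$ be the class of mechanisms that satisfy (1) and (2) and leave at most one variable missing. Uniformly in $0<\sigma<1$ and $N\ge0$,*

$$\sup_{\mathcal M_\sigma}\|(I-m)^N\|_\infty\asymp(N+1)^{p/2}(1-\sigma)^N,$$

$$\sup_{\mathcal M_\sigma}\Big\|m^{-1}-\sum_{k=0}^{N-1}(I-m)^k\Big\|_\infty\asymp\sigma^{-1}(N+\sigma^{-1})^{p/2}(1-\sigma)^N.$$

*The smallest factor that can replace $Cn^h$ in (16) throughout $\mathcal M_\sigma$ has order $n^p$. Moreover, for every positive sequence $\eta_N\to0$, there are one mechanism in $\mathcal M_\sigma$ and one bounded mean-zero $s$ such that*

$$\limsup_{N\to\infty}\frac{\|(I-m)^Ns\|_\infty}{\eta_NN^{p/2}(1-\sigma)^N}=\infty.\tag{22}$$

**Proof.** The upper bounds follow from Theorems 1 and 2 with $K=1$. For the lower bounds, apply Lemma 4 with $J=[0,1]$ and the following three choices:

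- $\varphi(x)=(1-x)^N$ and $\tau=N+1$;
- $\varphi(x)=(1-x)^N/\{1+(\sigma^{-1}-1)x\}$ and $\tau=N+\sigma^{-1}$;
- $\varphi(\sin^2\phi)=\sin^2(n\phi)/(n^2\sin^2\phi)$ and $\tau=n^2$.

In the first two cases, $(1-x)^N\le(1+Nx)^{-1}$ gives $\varphi(x)\le\{1+(\tau-1)x\}^{-1}\le1/(\tau x)$. In the second, the remainder $m^{-1}(I-m)^N$ equals $\sigma^{-1}(1-\sigma)^N\varphi(A)$. In the third, $\varphi$ is a polynomial of degree $n-1$ with $0\le\varphi(x)\le\min\{1,1/(n^2x)\}$.

For (22), choose disjoint intervals $J_j$ of length $2^{-j}$, $j\ge1$, and increasing positive integers $N_j$ with $\eta_{N_j}\le2^{-jp/2}/j$. Let $G_i^{(j)}$ and $A^{(j)}$ be given by Lemma 4 for $J_j$ and $\tau=N_j$. The sets $\Omega_j=\bigcup_iG_i^{(j)}$ are disjoint, because $2(p-1)>p$. Also

$$I-A^{(j)}=p^{-1}\sum_i1_{G_i^{(j)}}(I-M_i)=1_{\Omega_j}(I-A^{(j)})1_{\Omega_j}.$$

For the mechanism (19) with $G_i=\bigcup_jG_i^{(j)}$, the operator $I-A$ is the direct sum of these operators. Hence

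$$\|(I-A)^{N_j}\|_\infty\ge c(2^{-j}N_j)^{p/2}\ge cj\,\eta_{N_j}N_j^{p/2}.$$

The uniform boundedness principle provides $s$. We may subtract its mean, since $I-m$ annihilates constants. ∎

Thus, for $p\ge3$, no general rate can be put in place of the $o(\cdot)$ in (13).

### 3.2 Nonignorable missing data

Chen (2010, Section 4) suggests that assumption (1) can be dropped. Theorem 1 confirms this under (5). It is also true whenever $\sigma>1/2$, since $\|I-m\|_\infty\le2(1-\sigma)$. Conditions (2) and (3) alone, however, are not enough.

### Proposition 1

*Let $0<\sigma<1/2$ and let $Y$ be uniform on $[0,1]^2$. There are a mechanism satisfying (2) and a bounded $s$ for which $m^{-1}s$ is unbounded.*

**Proof.** Fix $\lambda_1\in(1/2,1-\sigma)$, and put $\lambda_2=1-\sigma-\lambda_1$. For $0<\rho<1$, take disjoint intervals $I_j\subset[0,1]$ of length $(1-\rho)\rho^j$, $j\ge0$. Let $\omega_{2j}=I_j\times I_j$ and $\omega_{2j+1}=I_j\times I_{j+1}$. Then $|\omega_k|=(1-\rho)^2\rho^k$, and $\omega_k$ and $\omega_{k+1}$ share an interval in one coordinate.

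On $\omega_k$, observe that coordinate alone with probability $\lambda_2$, the other alone with probability $\lambda_1$, and both with probability $\sigma$. Outside these rectangles, observe both.

Let $u=(-\gamma)^k$ on $\omega_k$ and $u=0$ elsewhere. With $\eta=\rho\lambda_1/(\lambda_2+\rho\lambda_1)$, Bayes' formula gives

$$mu=\{\sigma+(1-\eta-\eta\gamma)(\lambda_2-\lambda_1/\gamma)\}\,u\quad\text{on }\omega_k,\ k\ge1.$$

At $\eta=0$ the expression in braces changes sign at $\gamma=\lambda_1/(1-\lambda_1)>1$. For small $\rho$ it therefore has a root $\gamma>1$ with $\rho\gamma^2<1$. For this root, $u$ is unbounded and belongs to $L^2$, whereas $s=mu$ is a multiple of $1_{\omega_0}$. ∎

## 4 $L^\infty$ rate of Neumann series approximation to efficient scores

Let $\mathcal P$ be the orthogonal projection onto the full data nuisance tangent space, extended to $L^2$ by $\mathcal P1=1$, and let $U_0$ be the full data score of interest. In the formulation of Chen (2010, Section 3), the successive approximations of Robins et al. (1994) to the efficient score are $E(U_N\mid R,Y_R)$, where $U_N=(I-\mathcal Pm)^NU_0$. With $G=\mathcal P(I-m)$,

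$$U_{N+1}-U_N=-G^N\mathcal PmU_0.\tag{23}$$

Theorems 2–4 of that paper bound $\|G^N\|_\infty$ by $CN^p(1-\sigma)^N$ in three regression models. We use a single condition on the projection.

**Condition (P).** There are sets $S_1\subseteq S_2\subseteq[p]$, an indicator function $\Delta=\Delta(Y_{S_2})$ and a constant $K_2$ such that $\mathcal P$ commutes with multiplication by bounded functions of $Y_{S_1}$, and

$$(I-\mathcal P)g=\Delta E_{S_2}g+\mathcal Jg,\qquad|\mathcal Jg|\le K_2|g|_{S_1},\qquad g\in L^2.$$

In this section we assume (1)–(3). Then (5) holds for every $S\subseteq[p]$, and the proof of Lemma 1 applies with $\mathcal L$ equal to the family of all subsets. We use this $\mathcal L$ below. Constants depend only on $p$, $f_1/f_0$ and $K_2$.

### Lemma 5

*Under (3) and (P), if $\mathcal Pu=u$, $g\in L^2$ and $S\subseteq[p]$, then*

$$|E_S\{\bar u(I-\mathcal P)g\}|\le C\big(|u|_S|g|_S^-+|u|_S^-|g|_S\big).$$

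**Proof.** If $S\subseteq S_1$, then $1_Fu$ is in the range of $\mathcal P$ for every event $F$ determined by $Y_S$, so the left side vanishes.

Otherwise, (6) gives $|\mathcal Jg|_S\le C|g|_{S\cap S_1}\le C|g|_S^-$, and likewise $|\mathcal Ju|_S\le C|u|_S^-$. It remains to bound $E_S(\bar u\Delta E_{S_2}g)$. If $S\not\subseteq S_2$, then $|E_{S_2}g|_S\le C|g|_S^-$ by (6). If $S\subseteq S_2$, then $(I-\mathcal P)u=0$ gives

$$E_S(\bar u\Delta E_{S_2}g)=E_S(\overline{\Delta E_{S_2}u}\,g)=-E_S(\overline{\mathcal Ju}\,g).$$

In both cases the Cauchy–Schwarz inequality finishes the proof. ∎

### Theorem 4

*Under (1)–(3) and (P), $\|G^N\|_\infty\le C(N+1)^{p/2}(1-\sigma)^N$ for all $N\ge0$. If $U_0$ is bounded, then $U_N$ has a limit $U_\infty$ in $L^\infty$, and*

$$\|U_\infty-U_N\|_\infty\le C\sigma^{-1}(N+\sigma^{-1})^{p/2}(1-\sigma)^N\|U_0\|_\infty .$$

*The same error bound holds for $E(U_N\mid R,Y_R)$.*

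**Proof.** On the range of $\mathcal P$, the operator $\mathcal PA$ is self-adjoint with spectrum in $[0,1]$. Let $s$ be in this range with $\|s\|_\infty\le1$. For $z\in\mathcal Z$, let $u$ be the solution of $(z-\mathcal PA)u=s$ in the range. Then

$$(z-A)u=s-(I-\mathcal P)Au .$$

Multiplying by $\bar u$ and applying $E_S$, (8) and Lemma 5 gives

$$|z-x_S|\,|u|_S^2\le|u|_S(1+K_1q_S^-)+C\big(|u|_S|Au|_S^-+|u|_S^-|Au|_S\big).$$

Put $t=|z|^{-1/2}$ and $\mathcal E_S=q_S+|u|_S/t$. By (10), the left side is at least $\mathcal E_S^2/6$. On the right, $|u|_S\le t\mathcal E_S$ and $|u|_S^-\le t\mathcal E_S^-$. By (8), $|Au|_S\le\mathcal E_S+K_1\mathcal E_S^-$ and $|Au|_S^-\le C\mathcal E_S^-$. Hence

$$\mathcal E_S^2\le Ct\{\mathcal E_S(1+\mathcal E_S^-)+(\mathcal E_S^-)^2\}.$$

Since $t\ge3^{-1/2}$, this implies $\mathcal E_S\le Ct(1+\mathcal E_S^-)$. By induction $\mathcal E_S\le Ct^{|S|+1}$, and so $|u|\le t\mathcal E_{[p]}\le C|z|^{-1-p/2}$.

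The integral (14) now gives $\|(I-\mathcal PA)^Ns\|_\infty\le C(N+1)^{p/2}$. For $N\ge1$,

$$G^N=(1-\sigma)^N(I-\mathcal PA)^{N-1}\mathcal P(I-A),$$

and $\|\mathcal P\|_\infty\le2+K_2$ by (P). This proves the first claim. The others follow from (23) and (15). ∎

We verify (P) for the projections given in Chen (2010, Sections 3.1–3.3). Each commutes with multiplication by bounded functions of the covariates, which we take as $Y_{S_1}$.

### 4.1 Parametric regression

Let $Y=(V,W,X)$, with auxiliary variables $V$, outcome $W$ and covariates $X$. Here $(I-\mathcal P)g=E(g\mid W,X)-E(g\mid X)$. Condition (P) holds with $Y_{S_2}=(W,X)$, $\Delta=1$ and $K_2=1$.

### 4.2 Marginal regression

With $\varepsilon=W-E(W\mid X)$,

$$(I-\mathcal P)g=E(g\varepsilon^T\mid X)\operatorname{Var}(\varepsilon\mid X)^{-1}\varepsilon .$$

Its squared modulus is at most $E(|g|^2\mid X)\,\varepsilon^T\operatorname{Var}(\varepsilon\mid X)^{-1}\varepsilon$. Suppose that $W$ is bounded and has a nonsingular covariance matrix. By (3), $\operatorname{Var}(W\mid X)\ge(f_0/f_1)^2\operatorname{Var}(W)$, so the last factor is bounded. Condition (P) holds with $\Delta=0$.

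### 4.3 Cox regression

Let $X$ be the follow-up time, $\delta$ the failure indicator and $Z$ the covariates, and treat $(X,\delta)$ as one coordinate. We add the assumption that follow-up ends at a time $t_0$, with $P(X=t_0\mid Z)\ge c_0>0$. The dominating measure in (3) then has an atom at $(t_0,0)$.

Let $\lambda_C$ be the censoring hazard before $t_0$. Put $\tilde g(t)=E(g\mid X\ge t,Z)$ and $\Delta=1-1_{\{\delta=0,\,X<t_0\}}$. The projection is

$$\mathcal Pg=(1-\Delta)\{g-\tilde g(X)\}-\int_0^X\{g(t,0,Z)-\tilde g(t)\}\lambda_C(t\mid Z)\,dt+E(g\mid Z).$$

Because $P(X\ge t\mid Z)\ge c_0$, both $|\tilde g(t)|$ and $\int_0^{t_0}|g(t,0,Z)|\lambda_C\,dt$ are at most $E(|g|\mid Z)/c_0$. Taking $g=1$ gives $\int_0^{t_0}\lambda_C\,dt\le1/c_0$. Hence $|(I-\mathcal P)g-\Delta g|\le(1+c_0^{-1})^2E(|g|\mid Z)$, and (P) holds with $S_2=[p]$.

## 5 Discussion

For $p\ge3$ and under (1)–(3), passing from $L^2$ to $L^\infty$ costs a worst-case factor of order $N^{p/2}$ in the $N$th term of the Neumann series, and of order $\sigma^{-p/2}$ in the inverse. The variables in Theorem 3 are independent, so the whole loss can be caused by the missing data mechanism.

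For $p=1$ no polynomial factor is needed under (1), because $(I-m)^Ns=\pi_\emptyset^N(s-Es)$ for $N\ge1$. For $p=2$, Theorem 1 reduces the factor from $N^2$ to $N$. Lemma 3 requires three variables, and the exact order for $p=2$ remains open. We have not determined the best exponent for each particular family of patterns, nor proved lower bounds for the regression models of Section 4.
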